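\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\pp}{\mathsf{pp}}

\begin{document}

\title{Private Selection from Subtree Minima:\\ The Binary Tree Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
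Steinke's binary tree algorithm~\cite{Ste25} privately selects from $2^K$ candidates with error $O(K^{3/2})$, and Leeman and Manurangsi~\cite{LM26} lowered this to $\tilde O(K)$. The first algorithm inspects only $2K$ subtree minima, whereas the second, like the exponential mechanism, inspects exponentially many losses. We ask whether this cost is necessary, and show that it is. With $Q$ subtree minima, the optimal error of any $\rho$-zCDP algorithm is $\Theta\big(K^{3/2}/\sqrt{\rho\log(Q/K)}\big)$, for all $2K\le Q\le 2^K$. We obtain tight trade-offs for pure and approximate differential privacy as well. Assuming injective one-way functions, the exponent $3/2$ remains optimal for polynomial-time algorithms that can read the entire dataset.
\end{abstract}

\section{Introduction}

A standard way to find an optimal solution is to fix its bits one at a time, each time computing the best value that can still be achieved. Without privacy, this reduction from search to evaluation loses nothing. We study what it must lose under differential privacy (DP)~\cite{DMNS06}. The search problem is the following.

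\begin{definition}[Selection]
Let $\calY=\bits^K$, and let every $y\in\calY$ have a loss $\ell_y=\ell_y(X)$ of sensitivity one in the dataset $X$. A selection algorithm outputs a candidate $y_\out\in\calY$. Its \emph{error} is $\ell_{y_\out}-\min_{y}\ell_y$.
\end{definition}

Under $\rho$-zero-concentrated DP (zCDP)~\cite{BS16}, the Exponential Mechanism~\cite{MT07} has expected error $O(K/\sqrt\rho)$. Steinke~\cite{Ste25} asked whether one can match this by only adding Gaussian noise to low-sensitivity queries. He showed that a noisy version of the bit-by-bit reduction, the \emph{binary tree algorithm}, has error $O(K^{3/2}/\sqrt\rho)$. Leeman and Manurangsi~\cite{LM26} then obtained error $O(K(\log K)^{11}/\sqrt\rho)$ with such queries.

The binary tree algorithm has an advantage that these bounds do not show. It only needs the smallest loss among the candidates with a given prefix, so it runs in polynomial time whenever the non-private reduction does. In contrast, the Exponential Mechanism samples from a Gibbs distribution on $\calY$, and the algorithm of~\cite{LM26} minimizes over exponentially large random subsets of $\calY$. We capture this difference with the following model.

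\begin{definition}[Subtree Oracle]\label{def:model}
For a string $z$ of at most $K$ bits, let
\[
V(z):=\min\{\ell_y: z\text{ is a prefix of }y\}.
\]
A \emph{$Q$-call algorithm} accesses the loss vector $\ell\in\R^\calY$ only by adaptively evaluating $V$, and on every $\ell$ it makes at most $Q$ such calls in expectation. Its privacy is measured with $\ell,\ell'$ being neighbors when $\|\ell-\ell'\|_\infty\le1$.
\end{definition}

The last condition says that the algorithm is private for every family of sensitivity-1 losses, as all three algorithms above are. The model is otherwise permissive: the answers are exact, computation is unlimited, and only the final output has to be private. In particular, the algorithm is not confined to adding noise. We ask: \emph{can one approach the error of the Exponential Mechanism with few calls, or is the binary tree algorithm already making the best use of its oracle?}

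To our knowledge, this question has not been considered before. The closest work is by Wu, Ohrimenko and Wirth~\cite{WOW23}, who give tight access bounds for private top-$k$ selection when one may look up a loss or read the next loss in sorted order. They show that $O(\sqrt{|\calY|})$ such accesses suffice to run the Exponential Mechanism (see also~\cite{HCL26}). The subtree oracle simulates either kind of access with $O(K)$ calls, and it also allows one to jump into any subtree, so their lower bounds do not apply to it. Asi et al.~\cite{AFN26} study selection through restricted federated interfaces, and Neel, Roth and Wu~\cite{NRW19} give private algorithms from an oracle that minimizes reweighted objectives.

\subsection{Our Contribution}

We determine the optimal error up to constant factors, for the whole range of $Q$ and for each of the three standard notions of privacy.

\begin{theorem}[Informal; See Theorem~\ref{thm:main}]
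Let $2K\le Q\le2^K$ and $L=\log(Q/K)$. The optimal expected error of a $Q$-call algorithm is
\[
\Theta\left(\frac{K^{3/2}}{\sqrt{\rho L}}\right)\text{ under $\rho$-zCDP},\qquad
\Theta\left(\frac1\eps\min\left\{\frac{K^2}{L},\ K^{3/2}\sqrt{\frac{\log(1/\delta)}{L}}\right\}\right)\text{ under $(\eps,\delta)$-DP}.
\]
\end{theorem}

Thus the binary tree algorithm is optimal, up to a constant factor, among all zCDP algorithms that make $O(K)$ calls. Its Laplace version, which has error $O(K^2/\eps)$, is optimal in the same sense for pure DP. Under zCDP, polynomially many calls save only a factor of $\sqrt{\log K}$. Reaching the error of~\cite{LM26} takes $2^{\Omega(K/(\log K)^{22})}$ calls, and reaching that of the Exponential Mechanism takes $|\calY|^{\Omega(1)}$ calls.

The upper bounds are easy: descend $L$ levels of the tree at a time. Our contribution is the lower bound, which shows that every algorithm implicitly solves about $K/L$ unrelated selection instances, and pays for the \emph{sum} of its errors. The obstacle is that a sum of many losses has large sensitivity. We avoid this by summing only data-independent penalties, which are charged for failing to supply hidden keys. The data controls only whether the oracle helps to find a key, and this can be arranged with sensitivity one. We combine this reduction with a tight lower bound for solving many selection instances at once.

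The same construction gives a computational separation that involves no oracle.

\begin{theorem}[Informal; See Theorem~\ref{thm:crypto}]
If injective one-way functions exist, then for every $\eta>0$ there are selection problems whose subtree minima are computable in polynomial time, but on which every polynomial-time private algorithm has expected error $\Omega(K^{3/2-\eta})$.
\end{theorem}

\subsection{Discussion and Open Questions}

Our lower bound relies on the bits being fixed in a prescribed order. If the oracle could minimize under an arbitrary partial assignment, then fixing a later key incorrectly would expose the earlier keys in our instance. We do not know the trade-off for that oracle, and we make no claim about oracles that reweight the objective.

In the computational separation, datasets have a fixed size and consist of authenticated records, which an algorithm can verify but cannot forge. It would be interesting to have such a separation when every string is a legal record and records can be added or removed.

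Finally, the constants in our lower bounds are large, and we have made no attempt to reduce them.

\section{Preliminaries}

Logarithms are base two unless written $\ln$, and $\log(1/0)=\infty$. We use the following standard facts~\cite{MT07,DRV10,BS16}.
\begin{itemize}
\item The $\eps'$-DP Exponential Mechanism on $2^b$ candidates has expected error $O(b/\eps')$.
\item An adaptive composition of $m$ algorithms, each $\eps'$-DP, is $m\eps'$-DP and $(m\eps'^2/2)$-zCDP. The zCDP parameters add under adaptive composition.
\item $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\item For inputs joined by a chain of $g$ neighboring pairs, $\rho$-zCDP gives the guarantee of $g^2\rho$-zCDP, and $(\eps,\delta)$-DP gives that of $(g\eps,ge^{g\eps}\delta)$-DP.
\end{itemize}

\subsection{The Binary Tree Algorithm, with Longer Steps}

Algorithm~\ref{alg:block} is the natural extension of Steinke's algorithm to steps of $b$ bits. His algorithm is the case $b=1$, with each choice made by one noisy comparison.

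\begin{algorithm}[h!]
\caption{\textsc{BlockTree}$(V;b,\eps')$}\label{alg:block}
\begin{algorithmic}[1]
\State $z\gets$ the empty string
\While{$|z|<K$}
\State $b'\gets\min\{b,K-|z|\}$
\State Choose $c\in\bits^{b'}$ by the $\eps'$-DP Exponential Mechanism with losses $V(zc)$
\State $z\gets zc$
\EndWhile
\State \Return $z$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:upper}
For $1\le b\le K$, Algorithm~\ref{alg:block} makes at most $K2^b$ calls, is a composition of $\lceil K/b\rceil$ steps that are each $\eps'$-DP, and has expected error $O(K/\eps')$.
\end{lemma}
\begin{proof}
Each step makes at most $2^b$ calls, and each $V(zc)$ has sensitivity one. Since $\min_cV(zc)=V(z)$, a step increases $V(z)$ by $O(b/\eps')$ in expectation. The error is the sum of these increases.
\end{proof}

\section{Optimal Trade-off for Selection}

We now state our result formally. This section proves it.

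\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $K_0,c_0>0$ such that the following holds. Let $K\ge K_0$, $2K\le Q\le2^K$ and $L=\log(Q/K)$. The optimal worst-case expected error of a $Q$-call algorithm is
\begin{enumerate}
\item $\Theta\big(K^{3/2}/\sqrt{\rho L}\big)$ under $\rho$-zCDP, for $0<\rho\le1$;
\item $\Theta\big(\eps^{-1}\min\{K^2/L,\ K^{3/2}\sqrt{\log(1/\delta)/L}\}\big)$ under $(\eps,\delta)$-DP, for $0<\eps\le1$ and $0\le\delta\le c_0\eps^2$.
\end{enumerate}
The lower bounds also hold for the error achieved with probability $1/2$.
\end{theorem}

\subsection{Many Instances Are Hard}

We begin with a problem in which the number of calls plays no role.

\begin{definition}[Multi-Selection]
The input to $(m,k)$-Multi-Selection is a real table $a=(a_j(c))_{j\in[m],\,c\in\bits^k}$, and tables at $\ell_\infty$ distance at most one are neighbors. An algorithm solves the problem with error $\alpha$ if, on every table, with probability at least $0.4$ it outputs $c_1,\dots,c_m$ such that $a_j(c_j)\le\min_ca_j(c)+\alpha$ for at least $3m/4$ indices $j$.
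\end{definition}

The next lemma says that running $m$ Exponential Mechanisms is optimal for this problem.

\begin{lemma}\label{lem:multi}
Let $\eps_0\ge1$, let $k\ge48$ and $2^{14}\eps_0\le r\le m$ be integers, and set $H=\lfloor\sqrt{mr}/(60\eps_0)\rfloor$. No $(\eps_0,16^{-r})$-DP algorithm solves $(m,k)$-Multi-Selection with error $kH/16$.
\end{lemma}

Bounds of the form $\sqrt m\cdot k$ originate in the work of Steinke and Ullman on top-$m$ selection~\cite{SU17}, and Jain et al.~\cite{JRSS23} use a version for separate instances. The factor $\sqrt{\log(1/\delta)}$ is known for one-way marginals~\cite{SU16}. We need all of these factors together and without logarithmic loss, so we give a direct proof.

The idea is to look at parity. Let the entries be geometric random variables. If we group their values as $\{0,1\},\{2,3\},\dots$, then a private algorithm can barely tell where an entry lies within its pair, and so the selected entries should lean towards being even. If we group the values as $\{1,2\},\{3,4\},\dots$, then for the same reason they should lean towards being odd. The only escape is to select entries close to zero, which an accurate algorithm cannot do.

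We will use the following tail estimate, proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
Let $1\le r\le m$ be integers and $s=\sqrt{mr}/3$. For $\mu\in[-1,1]^m$, let $P(\mu)$ be the probability that independent $\pm1$ variables with means $\mu_1,\dots,\mu_m$ have sum at least $s$. Then $P(0)\ge16^{-r}$. Moreover, if $\|\mu\|_\infty\le1/2$ and $\sum_j\mu_j\ge0$, then
\[
P(\mu)\ge P(0)\cdot\exp\Big(\frac sm\sum_j\mu_j-\sum_j\mu_j^2\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
Suppose that $\calB$ is such an algorithm. Note that $H\ge\sqrt{mr}/(120\eps_0)\ge4$. Let $q=\frac{H-1}{H+1}$, so that $q\ge e^{-2/(H-1)}\ge2^{-4/H}$. Draw the entries $\theta_j(c)$ independently, with $\Pr[\theta_j(c)=i]=(1-q)q^i$ for integers $i\ge0$. Let $(c_1,\dots,c_m)=\calB(-\theta)$, and let $T_j=\theta_j(c_j)$.

\paragraph{The Selected Entries Are Large.}
Let $\tau=\lfloor kH/8\rfloor$. An entry is at least $\tau$ with probability $q^\tau\ge2^{-k/2}$. Hence $\max_c\theta_j(c)<\tau$ with probability at most $\exp(-2^{k/2})\le1/40$. By Markov's inequality, the probability that this happens for more than $m/4$ indices $j$ is at most $0.1$. Also, $\tau-kH/16\ge3H-1\ge2H+1$. The accuracy of $\calB$ therefore shows that the event
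\[
\calE:\quad T_j\ge2H+1\text{ for at least $m/2$ indices }j
\]
has probability at least $0.3$.

\paragraph{Two Ways to Resample.}
Consider the following partitions of the non-negative integers:
\[
\calP_0=\{\{0,1\},\{2,3\},\dots\},\qquad \calP_1=\{\{0\},\{1,2\},\{3,4\},\dots\}.
\]
For $b\in\bits$, obtain $\theta^b$ by independently redrawing each entry of $\theta$ from the geometric distribution conditioned on its cell of $\calP_b$. Then $\theta^b$ is a neighbor of $\theta$ and has the same distribution. Let $T^b_j=\theta^b_j(c_j)$, where $c_j$ is still the choice made on $-\theta$.

Had we run $\calB$ on $-\theta^b$ instead, the vector $T^b$ would have the distribution of $T$. We may thus condition on $(\theta,\theta^b)$ and apply privacy. For every function $F$ with values in $[0,1]$, this gives
\begin{equation}\label{eq:hybrid}
\E[F(T^1)]\le e^{\eps_0}\E[F(T)]+16^{-r}\le e^{2\eps_0}\E[F(T^0)]+(e^{\eps_0}+1)16^{-r}.
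\end{equation}

\paragraph{A Parity Test.}
For $i\ge0$, let $w_i=\min\{1,i/H\}$, $\phi(2i)=-qw_i$ and $\phi(2i+1)=w_i$. We take
\[
F(t_1,\dots,t_m)=P(\phi(t_1),\dots,\phi(t_m)),
\]
with $P$ as in Lemma~\ref{lem:tail}. Given $\theta$ and the output of $\calB$, the coordinates of $T^b$ are independent. As $P$ is multilinear, the conditional expectation of $F(T^b)$ is $P(\mu^b)$, where $\mu^b_j$ is the conditional mean of $\phi$ on the cell of $\calP_b$ that contains $T_j$.

The two elements of a pair have probabilities in the ratio $1:q$. So $\phi$ has mean zero on every cell of $\calP_0$, and $\E[F(T^0)]=P(0)$. For $\calP_1$, the mean is zero on $\{0\}$, and on $\{2i+1,2i+2\}$ it is
\[
\frac{w_i-qw_{i+1}}{1+q}=\frac{w_i}{H}-\frac{q}{1+q}(w_{i+1}-w_i)\in\Big[-\frac1{2H},\frac1H\Big].
\]
This equals $1/H$ when $i\ge H$. Consequently, on $\calE$ we have $\sum_j\mu^1_j\ge\frac m{2H}-\frac m{4H}=\frac m{4H}$.

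\paragraph{Putting Things Together.}
Our choice of $H$ gives $\frac s{4H}\ge5\eps_0$ and $\frac m{H^2}\le\frac{120^2\eps_0^2}{r}\le\eps_0$. By Lemma~\ref{lem:tail},
\[
\E[F(T^1)]\ge\Pr[\calE]\cdot e^{4\eps_0}P(0)\ge0.3\,e^{4\eps_0}P(0)>2e^{2\eps_0}P(0).
\]
On the other hand, \eqref{eq:hybrid} and $16^{-r}\le P(0)$ give $\E[F(T^1)]\le(e^{2\eps_0}+e^{\eps_0}+1)P(0)\le2e^{2\eps_0}P(0)$. This is a contradiction.
\end{proof}

\subsection{Our Reduction and Its Guarantee}\label{sec:reduction}

The heart of the proof is that an algorithm with few calls solves Multi-Selection, with its error divided by the number of instances.

\begin{theorem}\label{thm:reduction}
There is an absolute constant $C_1$ such that the following holds. Let $k\ge48$, $2km\le K$, $Q\ge1$ and $2^k\ge C_1Q/m$. Suppose that a $Q$-call algorithm $\calA$ has error at most $\nu>0$ with probability at least $1/2$ on every loss vector. Then Algorithm~\ref{alg:reduce} solves $(m,k)$-Multi-Selection with error $16\nu/m$, and it satisfies every DP or zCDP guarantee that $\calA$ does.
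\end{theorem}

We read a candidate as $m$ blocks, $y=(c_1,x_1,\dots,c_m,x_m)$, ignoring any leftover bits. Here $c_j\in\bits^k$ is an \emph{option} and $x_j\in\bits^k$ is a \emph{guess}. A prefix $d=(c_1,x_1,\dots,x_{j-1},c_j)$ is called a \emph{door}. Every door has a key $\key(d)\in\bits^k$, and $y$ \emph{opens} this door if $x_j=\key(d)$. Let $W_j$ be the number of doors among the first $j$ that $y$ fails to open.

Fix $\sigma>0$ and \emph{tolls} $t_j(c)\in[0,\sigma]$ with $\min_ct_j(c)=0$ for every $j$. The loss of $y$ is
\begin{equation}\label{eq:loss}
\ell_y:=\max_{j\in[m]}U_j,\qquad U_j:=\sigma W_{j-1}+h_j,\qquad
h_j:=\begin{cases}t_j(c_j)&\text{if $y$ opens its $j$-th door,}\\ \sigma&\text{otherwise.}\end{cases}
\end{equation}
A door ending in $c_j$ is \emph{dark} if $t_j(c_j)=\sigma$, and \emph{light} otherwise.

To see the purpose of this definition, note that wrong guesses accumulate while tolls do not. Only the tolls will depend on the data, which keeps the sensitivity at one. At a light door, the correct guess is cheaper than the others, and the oracle can lead the algorithm to it bit by bit. At a dark door, all guesses cost the same at first. The advantage of the correct guess appears only deeper in the tree, and to get there the algorithm must commit to a whole guess. An algorithm with few calls must therefore use mostly light doors, which means choosing good options.

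\begin{algorithm}[h!]
\caption{\textsc{Reduce}$(a;\calA,\nu)$}\label{alg:reduce}
\begin{algorithmic}[1]
\State $\sigma\gets8\nu/m$
\State $t_j(c)\gets\min\big\{\sigma,\ \frac12\big(a_j(c)-\min_{c'}a_j(c')\big)\big\}$ for all $j$ and $c$
\State Draw $\key(d)\in\bits^k$ uniformly and independently for every door $d$
\State $y_\out\gets$ the output of $\calA$ on the losses~\eqref{eq:loss}
\State \Return the options $c_1,\dots,c_m$ of $y_\out$
\end{algorithmic}
\end{algorithm}

\subsubsection{Proof of Theorem~\ref{thm:reduction}}

We first work out what the oracle reveals. Say that a string $z$ \emph{tries} the pair $(d,x)$ if $d$ is a dark door, $x$ is a complete guess, and $dx$ is a prefix of $z$.

\begin{lemma}\label{lem:oracle}
The losses~\eqref{eq:loss} satisfy $\min_y\ell_y=0$ and $\ell_y\ge\sigma W_m$. Moreover, $V(z)$ is determined by $z$, the tolls, the keys of the light doors, and the outcomes of the tests ``$x=\key(d)$'' for the pairs $(d,x)$ that $z$ tries.
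\end{lemma}
\begin{proof}
We always have $U_j\ge\sigma W_j$, which gives $\ell_y\ge\sigma W_m$. A candidate that uses only zero-toll options and correct keys has loss zero.

Given the first $j\ge1$ blocks, continuing with zero-toll options and correct keys makes $U_i=\sigma W_j\le U_j$ for all $i>j$. So the minimum loss below these blocks is $\max_{i\le j}U_i$. The values $U_i$ and $W_i$ of complete blocks are determined by the stated information. This settles the case where $z$ contains all $m$ blocks.

Otherwise, $z$ consists of $j-1$ complete blocks and an incomplete, possibly empty, block. Minimizing over the completions of that block yields
\begin{equation}\label{eq:oracle}
V(z)=\max\{U_1,\dots,U_{j-1},\ \sigma W_{j-1}+h(z)\},
\end{equation}
where $h(z)$ is the smallest value of $h_j$ among those completions. There are three cases.
\begin{itemize}
\item If $c_j$ is incomplete, then $h(z)$ is the smallest toll of an option consistent with $z$.
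\item If $c_j$ is complete and its door is light, then $h(z)=t_j(c_j)$ if the partial guess is a prefix of the key, and $h(z)=\sigma$ otherwise.
\item If $c_j$ is complete and its door is dark, then $h(z)=\sigma$.
\end{itemize}
In no case does $h(z)$ depend on the key of a dark door.
\end{proof}

Next we show that few dark doors get opened. A union bound would suffice if $2^k\gg Qm$. To cover $Q=O(K)$ we must allow keys of constant length, and this calls for an amortized argument.

\begin{lemma}\label{lem:guess}
Fix the tolls, let $k\ge48$, and let the keys be uniform and independent. For any algorithm that always makes fewer than $Q'$ calls, the probability that $y_\out$ opens more than $m/8$ dark doors is $O(Q'2^{-k}/m)$.
\end{lemma}
\begin{proof}
Fix the coins of the algorithm and the keys of the light doors, and treat $y_\out$ as one last call. For each call, go through the pairs $(d,x)$ that it tries, from the root downwards. Whenever a pair is new, reveal whether $x=\key(d)$. By Lemma~\ref{lem:oracle}, these bits determine the execution. Hence, given the bits revealed so far, the dark keys are independent, and each is uniform over the values consistent with its own tests.

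Call a new pair a \emph{first attempt} if no pair was previously tried at its door, and a \emph{retry} otherwise. Each dark door opened by $y_\out$ corresponds to a successful first attempt or a successful retry.

\paragraph{Retries.}
If $(d,x)$ is new, then no earlier call extended $dx$, so all later pairs in the current call are first attempts. Thus each call contains at most one retry. A retry that follows at most $2^{k-1}$ attempts at its door succeeds with conditional probability at most $2^{1-k}$. A door that receives more than $2^{k-1}$ attempts uses at least $2^{k-1}$ retries, so there are at most $Q'2^{1-k}$ such doors, each with at most one success. The number $R$ of successful retries therefore satisfies $\E[R]\le4Q'2^{-k}$.

\paragraph{First Attempts.}
List the first attempts of the $i$-th call from the root downwards, and let $B_{i,1},B_{i,2},\dots$ indicate their successes. Given the past, these are independent Bernoulli variables of mean $2^{-k}$. Extend them to an infinite sequence of such variables (also if there is no $i$-th call), and let
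\[
M_i=\sup_{l\ge0}\Big(B_{i,1}+\dots+B_{i,l}-\frac l{16}\Big).
\]
The $l$-th term is at most $l$, and it is positive only if there are $\lfloor l/16\rfloor+1$ successes among $l$ trials. As $k\ge48$,
\[
\E[M_i]\le\sum_{l\ge1}l\cdot2^l\cdot2^{-k(\lfloor l/16\rfloor+1)}\le2^{-k}\sum_{l\ge1}l\cdot2^{48-2l}=O(2^{-k}).
\]

\paragraph{Counting Along the Output.}
Among the first attempts of the $i$-th call, those that $y_\out$ also tries form an initial segment, of length $l_i$ say. These segments are disjoint and $y_\out$ tries at most $m$ pairs, so $\sum_il_i\le m$. The number of dark doors opened by $y_\out$ is thus at most
\[
R+\sum_{i\le Q'}\Big(\frac{l_i}{16}+M_i\Big)\le\frac m{16}+R+\sum_{i\le Q'}M_i.
\]
The lemma follows by applying Markov's inequality to $R+\sum_iM_i\ge0$.
\end{proof}

We can now verify the two guarantees of Theorem~\ref{thm:reduction}.

\paragraph{Privacy.}
Fix the keys. Passing to a neighboring table changes each toll by at most one and leaves every $W_j$ unchanged. So each $U_j$, and hence each $\ell_y$, changes by at most one. The keys are independent of the table, so Algorithm~\ref{alg:reduce} inherits the privacy of $\calA$.

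\paragraph{Accuracy.}
With probability at least $1/2$ we have $\ell_{y_\out}\le\nu$, and then $W_m\le m/8$ by Lemma~\ref{lem:oracle}. The probability that $\calA$ makes more than $20Q$ calls is at most $0.05$. Apply Lemma~\ref{lem:guess} to the version of $\calA$ that stops with an arbitrary output rather than exceed $20Q$ calls. For $C_1$ large enough, the probability in that lemma is at most $0.05$.

Hence, with probability at least $0.4$, the output has at most $m/8$ unopened doors and at most $m/8$ opened dark doors. At least $3m/4$ of its doors are then light, and for each of them $a_j(c_j)-\min_ca_j(c)<2\sigma=16\nu/m$. \qed

\subsection{From Many Instances to Few Calls: Proof of Theorem~\ref{thm:main}}

\paragraph{Upper Bounds.}
Apply Lemma~\ref{lem:upper} with $b=\lfloor L\rfloor$. It uses at most $Q$ calls and $m=O(K/L)$ steps. For zCDP, take $\eps'=\sqrt{2\rho/m}$. For $(\eps,\delta)$-DP, take the larger of $\eps'=\eps/m$ and $\eps'=\eps/\sqrt{8m\ln(1/\delta)}$. The error $O(K/\eps')$ is as claimed.

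\paragraph{Lower Bounds: Parameters.}
Let $\calA$ be a private $Q$-call algorithm that has error at most $\nu$ with probability at least $1/2$. By Markov's inequality, it suffices to bound $\nu$ from below. Let $m_0=2^{32}$ and $k^*=\lceil2L\rceil+C_2$, where $C_2\ge48$ is an integer constant with $2^{C_2/2}\ge4C_1$. Set
\[
m=\max\{m_0,\lfloor K/(2k^*)\rfloor\}=\Theta(K/L).
\]
For a positive integer $g$, let $\calA_g$ run $\calA$ on the losses $g\ell$. This is a $Q$-call algorithm with error at most $\nu/g$ with probability at least $1/2$. We choose $g,\eps_0,r$ as follows.
\begin{itemize}
\item For $\rho$-zCDP, let $g=\lfloor1/\sqrt\rho\rfloor$, so that $\calA_g$ is $1$-zCDP. Take $r=2^{32}$ and $\eps_0=4\sqrt r=2^{18}$.
\item For $(\eps,\delta)$-DP, let $g=\lfloor1/\eps\rfloor$. For small enough $c_0$ we have $e\delta/\eps\le\sqrt\delta$, so that $\calA_g$ is $(1,\sqrt\delta)$-DP. Take $r=\min\{m,\lfloor\log(1/\delta)/8\rfloor\}$ and $\eps_0=1$.
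\end{itemize}
In both cases $\calA_g$ is $(\eps_0,16^{-r})$-DP and, if $c_0$ is small enough, $2^{14}\eps_0\le r\le m$. Let $H=\Theta(\sqrt{mr})$ be as in Lemma~\ref{lem:multi}. Both lower bounds amount to the claim
\begin{equation}\label{eq:goal}
\nu/g=\Omega(KH).
\end{equation}

\paragraph{Case I: $\lfloor K/(2k^*)\rfloor\ge m_0$.}
Take $k=k^*$, so that $K/4\le km\le K/2$. Then
\[
2^k\ge k\cdot2^{k/2}\ge4C_1k\cdot2^L\ge C_1Q/m.
\]
By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:multi}, we must have $16\nu/(gm)>kH/16$. This gives~\eqref{eq:goal}.

\paragraph{Case II: $\lfloor K/(2k^*)\rfloor<m_0$.}
Now $m=m_0$ is a constant, and no keys are needed. Take $k=\lfloor K/m\rfloor$, which is at least $48$ for large enough $K_0$. Given a table $a$, run $\calA_g$ on the losses $\ell_{(c_1,\dots,c_m)}=\frac1m\sum_ja_j(c_j)$, again ignoring leftover bits. These losses have sensitivity one, and the output solves Multi-Selection with error $m\nu/g$. Lemma~\ref{lem:multi} gives $m\nu/g>kH/16$, which implies~\eqref{eq:goal}. \qed

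\medskip
We remark that the zCDP trade-off is nearly attained in the Gaussian model of~\cite{Ste25,LM26}. In each of the $m$ steps of Algorithm~\ref{alg:block}, one can use the algorithm of~\cite{LM26} with budget $\rho/m$. By the guarantee quoted in the introduction, this increases the error by a factor of $O(\log^{11}(2+L))$.

\section{Removing the Oracle}

An algorithm that reads the dataset might conceivably learn more than the subtree oracle tells it. We show that in general this does not help, by replacing the random keys with preimages under a one-way function. In this section, datasets have a fixed size $N$, and neighbors differ in one record.

\begin{theorem}\label{thm:crypto}
Assume that there is an injective one-way function secure against polynomial-size circuits, and fix $\eta\in(0,1)$. There is a randomized algorithm that, for all large $K$, generates in time $\mathrm{poly}(K)$ a description $\pp$ of a data universe $\calX$, a size $N$, and sensitivity-1 losses $(\ell_y)_{y\in\bits^K}$ on $\calX^N$, with the following properties.
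\begin{enumerate}
\item Given $\pp$, membership in $\calX$ can be decided, and $V(z)$ can be computed for every $X\in\calX^N$ and every $z$, in time $\mathrm{poly}(K)$.
\item Let $\calA$ be a polynomial-time algorithm such that $\calA(\pp,\cdot)$ is $(1,1/K)$-DP on $\calX^N$ for every $\pp$. For all large $K$, there are $\pp$ and $X$ on which $\calA$ has expected error $\Omega(K^{3/2-\eta})$.
\end{enumerate}
\end{theorem}

At the same privacy level, the binary tree algorithm solves these problems in polynomial time with error $O(K^{3/2}\sqrt{\log K})$, and the Exponential Mechanism solves them in exponential time with error $O(K)$. So the exponent in Theorem~\ref{thm:crypto} is the best possible.

Our records are Lamport signatures~\cite{Lam79}. Signed records were used to prove hardness of private synthetic data in~\cite{DNRRV09,UV11}, and handing out keys according to a fingerprinting code is a technique from traitor tracing~\cite{BN08}. We need the following form of the fingerprinting bound~\cite{Tar08,BUV14}, which we prove in Appendix~\ref{app:fp} for completeness.

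\begin{lemma}\label{lem:fp}
Let $1\le N\le\sqrt m/100$. There is a distribution over matrices $b\in\bits^{N\times m}$ such that the following holds. Let an algorithm map $b$ to $c\in\bits^m$ and be $(1,1/m)$-DP with respect to replacing a row. Then the expected number of indices $j$ for which $c_j$ does not occur in column $j$ of $b$ is at least $m/6$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
Let $f$ be the one-way function, and set
\[
\kappa=\lceil K^{\eta/2}\rceil,\qquad m=\lfloor K/(\kappa+1)\rfloor,\qquad N=\lfloor\sqrt m/100\rfloor,\qquad\sigma=N/2.
\]
Draw independent uniform keys $\key_{j,c}\in\bits^\kappa$ for $j\in[m]$ and $c\in\bits$, and let $\pp$ list their images under $f$. The universe $\calX$ consists of the records $(b_j,\key_{j,b_j})_{j\in[m]}$ with $b_1,\dots,b_m\in\bits$. Since $f$ is injective, keys and records can be verified from $\pp$.

We use the losses~\eqref{eq:loss} with one-bit options and $\kappa$-bit guesses. Every door that ends in $c_j$ has the key $\key_{j,c_j}$. The tolls are
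\[
t_j(c)=\max\{0,\ N/2-n_j(c)\},
\]
where $n_j(c)$ is the number of records with $b_j=c$. These tolls lie in $[0,\sigma]$, have sensitivity one, and vanish at a majority bit. Hence the losses have sensitivity one. Lemma~\ref{lem:oracle} applies, since its proof uses neither the block lengths nor the distribution of the keys.

A door is light exactly when $n_j(c_j)\ge1$, that is, when a record of $X$ supplies its key. Complete guesses at dark doors can be checked using $f$. So the formulas in the proof of Lemma~\ref{lem:oracle} can be evaluated in polynomial time, which proves the first property.

For the second property, draw $b$ as in Lemma~\ref{lem:fp}, independently of the keys, and let $X$ consist of the records given by its rows. For each choice of keys, the map from $b$ to the options chosen by $\calA$ is $(1,1/m)$-DP. Thus $y_\out$ has at least $m/6$ dark doors in expectation.

Now fix $b$ and a pair $(j,c)$ with $n_j(c)=0$. The input of $\calA$ depends on $\key_{j,c}$ only through $f(\key_{j,c})$. A circuit can place a challenge image there, sample all other keys itself, and run $\calA$. So $\calA$ outputs $x_j=\key_{j,c}$ with negligible probability. This bound is uniform in $(b,j,c)$, because the best triple can be hard-wired into the circuit. Hence the expected number of dark doors opened is $o(1)$, and
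\[
\E[\ell_{y_\out}]\ge\sigma\cdot\E[W_m]\ge\sigma\,(m/6-o(1))=\Omega(m^{3/2})=\Omega(K^{3/2-\eta}).
\]
As the minimum loss is zero, some pair $(\pp,X)$ has at least this expected error.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Let $\xi$ be uniform on $\{\pm1\}^m$, and let $D$ be the event $\sum_j\xi_j\ge s$.

A sum $S$ of $n$ uniform signs has $\E[S^2]=n$ and $\E[S^4]\le3n^2$. By the Paley--Zygmund inequality and symmetry, $\Pr[S\ge\sqrt n/2]\ge3/32>1/16$. Partition $[m]$ into $r$ groups, each of size at least $m/(2r)$. With probability at least $16^{-r}$, every group has sum at least $\frac12\sqrt{m/(2r)}$. The total is then at least $\sqrt{mr/8}\ge s$. This proves $P(0)\ge16^{-r}$.

For the second claim, we use Jensen's inequality and the bound $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$:
\[
\frac{P(\mu)}{P(0)}=\E\Big[\prod_j(1+\mu_j\xi_j)\ \Big|\ D\Big]\ge\exp\Big(\sum_j\mu_j\E[\xi_j\mid D]-\sum_j\mu_j^2\Big).
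\]
By symmetry, $\E[\xi_j\mid D]$ is the same for all $j$, and it is at least $s/m$. Since $\sum_j\mu_j\ge0$, the claim follows. \qed

\section{Proof of Lemma~\ref{lem:fp}}\label{app:fp}

We use Tardos's distribution~\cite{Tar08}, padded with constant columns as in~\cite{BUV14}, together with the derivative calculation familiar from~\cite{DSSUV15}.

Independently for each $j$, let $p_j$ be $0$ with probability $1/3$, be $1$ with probability $1/3$, and otherwise have density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Given these biases, draw each $b_{ij}$ independently from $\mathrm{Bernoulli}(p_j)$. Let $u_{ij}=(b_{ij}-p_j)/\sqrt{p_j(1-p_j)}$ if $0<p_j<1$, and $u_{ij}=0$ otherwise. Define $S_i=\sum_jc_ju_{ij}$. Suppose that the conclusion of the lemma fails.

\paragraph{Lower Bound on the Scores.}
Let $\psi_j(p)$ be the probability that $c_j=1$ when column $j$ has bias $p$ and the other columns are drawn as above. This is a polynomial in $p$. The probability that $c_j$ does not occur in column $j$ is at least $\frac13(\psi_j(0)+1-\psi_j(1))$. By our assumption, $\sum_j(\psi_j(1)-\psi_j(0))\ge m/2$. Differentiating the Bernoulli likelihood gives, for $0<p<1$,
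\[
\E\Big[c_j\sum_iu_{ij}\ \Big|\ p_j=p\Big]=\sqrt{p(1-p)}\cdot\psi_j'(p).
\]
Integrating over $p_j$ and summing over $j$, we obtain
\[
\sum_i\E[S_i]=\frac1{3\pi}\sum_j(\psi_j(1)-\psi_j(0))\ge\frac m{6\pi}.
\]

\paragraph{Upper Bound on the Scores.}
Fix $i$. Let $c'$ be the output when row $i$ is replaced by zeros, and let $S_i'=\sum_jc'_ju_{ij}$. Given the biases, the variables $u_{i1},\dots,u_{im}$ are independent of each other and of $c'$, with mean zero and variance at most one. Thus $\E|S_i'|\le\sqrt m$. Given the biases and $b$, the quantity $\max\{S_i,0\}$ is a function of the output with values in $[0,\sum_j|u_{ij}|]$. Privacy therefore implies
\[
\E[S_i]\le e\cdot\E|S_i'|+\frac1m\sum_j\E|u_{ij}|\le e\sqrt m+1\le4\sqrt m.
\]
Summing over $i$ gives $m/(6\pi)\le4N\sqrt m\le m/25$, a contradiction. \qed

\end{document}
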